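\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof#1:} }{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sort}{sort}

\title{The Weber Problem in Congested Logistic Networks with General Loading and Unloading Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of $N$ trucks cycles between a production center and fixed warehouses and queues for loading and unloading. Lange and Daduna proved that placing the center at a weighted Weber point maximizes throughput if loading and unloading times are exponential. We remove this assumption. Our main results, for first-come-first-served stations with general service times, are:
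(i) The fraction of throughput lost at a Weber point has an explicit bound which does not depend on the geometry. The bound is zero for exponential times and $O(N^{-1/2})$ for all distributions with finite variance.
(ii) This order is attained whenever the loading time has a coefficient of variation different from one.
(iii) For one loading dock and any $N\ge2$, only exponential loading times make the Weber point optimal in every instance.
In addition, for light-tailed service times and demand below capacity, the Weber point needs at most logarithmically many more trucks than the best location.
\end{abstract}
\underline{Keywords}: Weber problem, facility location, closed queueing network, general service times, throughput, fleet size, coupling, robustness.

\section{Introduction}
We study where to place a production center which supplies warehouses by a fixed fleet of trucks. Docks are limited, so trucks queue at both ends of a trip. Lange and Daduna \cite[Theorem 4.4]{LD} showed that these queues can be ignored in the location decision: for every fleet size, a minimizer of the demand-weighted distance maximizes throughput.

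Their proof uses the product form of the stationary distribution. Under first-come-first-served (FCFS) this requires exponential loading and unloading times. Real handling times can be far from exponential. The truck cycle in \cite{DKRS}, for instance, has coefficients of variation $0.25$ and $0.1$. For arbitrary distributions and arbitrary numbers of docks, our contributions are:\\
\textbf{(i)} a bound on the throughput lost at a Weber point, which holds for every fleet size and contains the theorem of \cite{LD} as the case where the bound is zero,\\
\textbf{(ii)} the worst-case order of this loss, which is $|c-1|/\sqrt N$ for a center whose loading time has coefficient of variation $c\neq1$,\\
\textbf{(iii)} a converse, by which exact optimality characterizes the exponential distribution, and\\
\textbf{(iv)} a logarithmic bound on the number of additional trucks needed to meet a given demand.

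\textbf{Structure of the paper.}
Section \ref{s:lit} discusses earlier work. Section \ref{s:problem} describes the problem and gives a small example in which the Weber point is not optimal. Section \ref{s:main} contains the model, the theorems, and the comparison method behind them. Section \ref{s:disc} discusses consequences, and Section \ref{s:concl} lists open questions. Cited facts are stated in Appendix \ref{a:pre}, and the proofs are in Appendix \ref{a:proofs}.

\textbf{Conventions:}
$t^+=\max(t,0)$ and $t\wedge u=\min(t,u)$. For a vector $p$, $\sort(p)$ is its increasing rearrangement. Inequalities between vectors, and sums of a vector and a number, are meant coordinatewise. $\Gamma_M$ is a sum of $M$ independent exponential variables with mean $1$, and $\Gamma_0=0$.

\section{Literature review}\label{s:lit}
\underline{Location under congestion} is surveyed in \cite{BK}. General service times are treated, for example, in \cite{ABH}, where each facility is an open queue. The closest work to ours is \cite{LD}. It allows general travel times. General loading and unloading times are allowed there only under disciplines that preserve the product form, such as processor sharing or ample service.

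\underline{Closed networks without product form} are usually evaluated by simulation or by heuristics; \cite{DKRS} compares several of these for truck cycles. Robustness of product-form formulas is studied in \cite{Suri}, and continuity of large bottleneck networks near the exponential case in \cite{Abr}. Righter and Shanthikumar \cite{RS} proved that in closed networks of single servers, service times with increasing (decreasing) likelihood ratio give more (less) throughput than exponential ones. To compare two locations we need estimates in both directions, uniformly in the travel times.

\underline{Sample path methods.}
We attach service times to stations rather than to trucks and argue by induction over events. This technique is known from monotonicity results such as \cite{AW}. It is combined with subadditivity in \cite{BF}, which is the model for our Lemma \ref{l:exist}. We use the recursion of Kiefer and Wolfowitz \cite{KW} for multi-server queues, and quadratic and exponential test functions in the manner of Kingman \cite{K70}. Absorbing the fluctuations of a path in a strip, and paying only for the overflow, is the idea behind truncated variation \cite{LM}. We apply it to the delay between two networks.

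\section{Problem description}\label{s:problem}
\underline{Problem setting.}
Warehouses $j=2,\dots,J$ at positions $a_j\in\R^2$ have demands $D_j>0$, measured in truck loads per time unit. Put $D=\sum_jD_j$ and $\rho_j=D_j/D$. The center is station $1$, and $\rho_1:=1$. If the center is at $x$, the mean travel time to or from warehouse $j$ is $d_j(x)\geq 0$. Each of $N$ identical trucks is loaded, drives to a warehouse, is unloaded, and returns. A \emph{Weber point} is a minimizer $x^*$ of
\[
h(x)=\sum_{j=2}^J\rho_jd_j(x).
\]
\underline{The question} is how much throughput can be lost by choosing $x^*$. Without exponential times the loss can be positive.

\begin{example}\label{ex}\upshape
Two warehouses at Euclidean distance $1$ have shares $\rho_2=1/3$ and $\rho_3=2/3$. Two trucks travel at unit speed. Loading takes exactly one time unit at a single dock, and unloading takes no time. With the center at the midpoint the trucks alternate at the dock, and the throughput is $1$.

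The unique Weber point is $a_3$. From there a round trip takes time $0$ or $2$. Merge all loadings up to and including the next one for warehouse $2$ into a single service $\hat S_n$, which is geometric with mean $3$. The idle times of the dock before these services satisfy $I_{n+1}=(2-\hat S_n-I_n)^+\in\{0,1\}$. In equilibrium $p=P(I_n=1)$ solves $p=(1-p)/3$, so $p=1/4$. The throughput is $3/(3+1/4)=12/13$.
\end{example}

\section{Model and main results}\label{s:main}
\subsection{Details of the model}
Station $j\in\{1,\dots,J\}$ has $s_j<\infty$ docks and unlimited waiting room, and serves in FCFS order. Its service times have distribution $F_j$, mean $m_j<\infty$, and standard deviation $\sigma_j\le\infty$. We assume $m_1>0$ and write $\kappa=s_1/m_1$ for the loading capacity. Unloading in zero time is allowed and counts as exponential.

A loaded truck goes to warehouse $j$ with probability $\rho_j$. The travel times to and from $j$ have mean $d_j(x)$. Otherwise their distributions may depend on $j$ and $x$ in any way. Destinations and durations are drawn independently, and all trucks start at the center. By a \emph{geometry} we mean the positions, the functions $d_j$, and the travel time distributions.

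Let $TH(N;x)$ be the long-run number of deliveries per time unit, called $TH_w$ in \cite{LD}. It exists by Lemma \ref{l:exist}. The relative loss at a Weber point $x^*$ is
\[
R(N)=1-\frac{TH(N;x^*)}{\sup_xTH(N;x)}.
\]
We measure the deviation of station $j$ from the exponential case by
\[
\delta_j=\Big(\int_0^1\big(F_j^{-1}(u)+m_j\ln(1-u)\big)^2du\Big)^{1/2}.
\]
This is the quadratic Wasserstein distance between $F_j$ and the exponential distribution with the same mean. It is finite if $\sigma_j$ is. For $z\in[0,\infty]^J$ let $\|z\|=z_1+(\sum_{j\ge2}\rho_jz_j^2)^{1/2}$, and define
\[
v=\kappa\,\big\|(\delta_j)_j\big\|,\qquad
v_\infty=\kappa\,\big\|(|\sigma_j-m_j|/s_j)_j\big\|.
\]

\subsection{Main results}
\begin{theorem}\label{t:main}
For every geometry, every Weber point, and every $N\ge1$,
\begin{equation}\label{e:main}
R(N)\le\min\Big\{v,\ \frac{3.2\,v}{\sqrt N}+\frac{2+\log_2N}{N}\Big\}.
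\end{equation}
If some variances are infinite, then still $R(N)\to0$ as $N\to\infty$, uniformly in the geometry.
\end{theorem}

For large fleets, two moments determine the size of the worst loss.

\begin{theorem}\label{t:sharp}
Let all $\sigma_j$ be finite.\\
\textbf{(a)} With the supremum taken over all geometries and their Weber points,
\[
\limsup_{N\to\infty}\ \sqrt N\,\sup R(N)\le2\sqrt2\,v_\infty .
\]
\textbf{(b)} Let $F_1$ and $s_1$ be arbitrary and $c=\sigma_1/m_1$. Take two warehouses with equal shares and zero unloading times, so that $v_\infty=|c-1|$. Place them at Euclidean distance $(N-1)/\kappa$, and let travel be deterministic at unit speed. Then a Weber point satisfies
\[
\liminf_{N\to\infty}\sqrt N\,R(N)\ \ge\ \sqrt{\frac2\pi}\,\Big|c-\sqrt{\frac{1+c^2}2}\Big|\ \ge\ 0.23\,v_\infty .
\]
\end{theorem}

\begin{theorem}\label{t:conv}
Let $s_1=1$ and $N\ge2$, and let $F_1$ be any non-exponential distribution with finite positive mean. Then there is an instance with Euclidean distances, deterministic travel times, and exponential unloading times whose Weber point is unique and has $R(N)>0$.
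\end{theorem}

\begin{rem}\upshape
\textbf{(i)} We have $v=0$ exactly when all $F_j$ are exponential. Then \eqref{e:main} gives $R(N)=0$, which is \cite[Theorem 4.4]{LD}.\\
\textbf{(ii)} The bound \eqref{e:main} needs no assumption on the load, so it covers bottlenecks and critical load. The warehouses enter only through an average, so the bound does not grow with their number.\\
\textbf{(iii)} In Theorem \ref{t:sharp}(b) every point between the warehouses is a Weber point. The loss is not caused by this tie. A third warehouse with a tiny share makes the bad point the only Weber point, and by \eqref{e:cont} it changes the throughputs arbitrarily little.
\end{rem}

\subsection{Analysis by comparison with a Gordon--Newell network}
In this subsection outbound and return times may have different means. Let $L$ be the mean travel time of a round trip. In the location model $L=2h(x)$.

The $n$-th service begun at station $j$ takes time $S_{j,n}$. The $n$-th truck to leave the center has destination $K_n$ and travel time $T_n$. The $n$-th truck to leave warehouse $j$ has return time $U_{j,n}$. We write $\alpha_{j,n}$, $\beta_{j,n}$ and $e_{j,n}$ for the times of the $n$-th arrival, service start and departure at $j$, and drop $j$ when it is fixed. Thus $\alpha_{1,1}=\dots=\alpha_{1,N}=0$. Simultaneous events are ordered so that causes precede effects.

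\begin{lem}\label{l:exist}
The sequence $\alpha_{1,n}/n$ converges almost surely and in $L^1$ to a constant $\tau$. The throughput equals $1/\tau$, and
\begin{equation}\label{e:triv}
\tau\ge\frac1\kappa,\qquad N\tau\ge L+\sum_{j=1}^J\rho_jm_j .
\end{equation}
\end{lem}

We compare two networks by letting one of them, marked with primes, keep to the timetable of the other. Each primed station may run late by up to $\Delta$. Within this allowance, long and short services cancel. Any excess is paid for by postponing the entire timetable.

\begin{defi}\label{d:follow}
A station $(F',s')$ \emph{follows} a station $(F,s)$ with \emph{lag} $\Delta$ and \emph{overflow} $\gamma$ if their i.i.d.\ service sequences have a coupling with the following property. Let both stations start empty, and place the unprimed one in a network whose other data are independent of the coupled sequences. Then there are random variables $\ell_n\ge0$ with
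\begin{equation}\label{e:rate}
\E[\ell_1+\dots+\ell_n\mid K_1,K_2,\dots]\le n\gamma\qquad(n\ge1)
\end{equation}
such that, for any arrival times $0\le\alpha_1'\le\alpha_2'\le\dots$ at the primed station,
\begin{equation}\label{e:follow}
e_k'\le e_k+\Delta+\chi_n,\qquad\text{where }\chi_0=0,\quad\chi_n=\max(\chi_{n-1},\alpha_n'-\alpha_n)+\ell_n .
\end{equation}
In \eqref{e:follow}, $n$ is the number of services begun at the unprimed station before its $k$-th departure.
\end{defi}

\begin{lem}\label{l:station}
Let $(S,S')$ have marginals $F$ and $F'$, and put $\xi=S'-S$. For every $s$, the station $(F',s)$ follows $(F,s)$ with lag $\Delta$ and overflow $\gamma$ in each of these cases:\\
\textbf{(a)} $\Delta=0$ and $\gamma=\E\xi^+$;\\
\textbf{(b)} $\Delta>0$, $\E\xi=0$, and $\gamma=\E\min\{\xi^2/(2\Delta),|\xi|\}$;\\
\textbf{(c)} $\Delta\ge0$, $\E e^{\theta\xi}\le1$ for some $\theta>0$, and $\gamma=e^{-\theta\Delta}/\theta$.
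\end{lem}

\begin{lem}\label{l:block}
Let $F,F'$ have means $m,m'$ with $m/s=m'/s'$ and finite standard deviations $\sigma,\sigma'$. Let $\eta>|\sigma/s-\sigma'/s'|$. For all sufficiently large $\Delta$, the station $(F',s')$ follows $(F,s)$ with lag $\Delta$ and overflow $\eta^2/(2\Delta)$.
\end{lem}

The lag must not build up from one round trip to the next. It can be offset either by shorter travel times or by a few spare trucks.

\begin{prop}\label{p:net}
Consider an unprimed network with $N$ trucks and a primed network with $N+M$ trucks. Let them have the same destinations and return times, and let the triples $(K_n,T_n,T_n')$ be i.i.d. Suppose that each primed station $j$ follows its counterpart with overflow $\gamma_j$, and with lag $\Delta_1$ at the center and lag $\Delta_2$ at the warehouses. Put $\Delta=\Delta_1+\Delta_2$ and $\gamma=\sum_{j=1}^J\rho_j\gamma_j$.\\
\textbf{(a)} If $M=0$, then $\tau'\le\tau+\gamma+\E(T_1'+\Delta-T_1)^+$.\\
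\textbf{(b)} If $T_n'=T_n$ and the primed center is exponential with capacity $\kappa$, then $\tau'\le\tau+\gamma+\E(\Delta-\Gamma_M/\kappa)^+$.
\end{prop}

Write $\tau(N;x)=1/TH(N;x)$. Let $\tau^\circ(N;L)$ be the reciprocal throughput when each $F_j$ is replaced by the exponential distribution with mean $m_j$. It depends on the travel times only through $L$.

\begin{prop}\label{p:sand}
Suppose that each station and its exponential version follow one another, with lags and overflows as in Proposition \ref{p:net}. Then for all $x$ and all integers $M\ge0$,
\begin{align}
\tau(N;x)&\le\tau^\circ(N;2h(x))+\Delta/N+\gamma,\label{e:up}\\
\tau^\circ(N;2h(x))&\le(1+M/N)\big(\tau(N;x)+\gamma+\E(\Delta-\Gamma_M/\kappa)^+\big).\label{e:low}
\end{align}
With $y=\kappa\Delta$ it follows that
\begin{equation}\label{e:master}
R(N)\le\frac{y+M}N+2\kappa\gamma+\E(y-\Gamma_M)^+ .
\end{equation}
\end{prop}

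\subsection{The number of trucks}
Warehouse $j$ receives the share $\rho_j$ of all deliveries. So the smallest fleet that meets all demands from location $x$ is $N(x)=\min\{N:TH(N;x)\ge D\}$. Without any waiting one would need
\[
N_0=D\Big(2h(x^*)+\sum_{j=1}^J\rho_jm_j\Big)
\]
trucks at a Weber point.

\begin{theorem}\label{t:fleet}
Suppose that $D\rho_jm_j<s_j$ for all $j$, and that each $F_j$ has a finite exponential moment. Then
\[
N_0\le\min_xN(x)\le N(x^*)\le N_0+C_0\ln(2+N_0),
\]
where $C_0$ depends on $D$ and the $(\rho_j,s_j,F_j)$ but not on the geometry.
\end{theorem}

\section{Discussion}\label{s:disc}
\underline{Round-trip times.}
By Little's law the mean round-trip time is $N\tau(N;x)$. Hence the best location shortens it by at most the fraction $R(N)$ of its value at a Weber point.

\underline{Size of the bounds.}
For deterministic loading at one dock and exponential unloading we have $v=v_\infty=1$. For large $N$ the worst loss then lies between $0.56/\sqrt N$ and $2.83/\sqrt N$. The bound \eqref{e:main} is useful for large fleets or nearly exponential times. Small fleets can lose a substantial fraction, as in Example \ref{ex}.

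\underline{Consequences for planning.}
The procedure recommended in \cite{LD} is to solve the Weber problem first and to choose the fleet afterwards. For general service times this is no longer exact, and Theorems \ref{t:main} and \ref{t:fleet} bound its cost. The instances of Theorem \ref{t:sharp}(b) run the center at critical load. With spare capacity and light tails, the extra cost is only $O((\ln N_0)/N_0)$ of the fleet.

\section{Conclusion and directions of further research}\label{s:concl}
The Weber point is asymptotically optimal for all service time distributions with finite mean, uniformly in the geometry. For finite variances the rate $N^{-1/2}$ cannot be improved in general. We have not determined the best constant in Theorem \ref{t:sharp}, or the exact rate for non-exponential distributions with $v_\infty=0$. We also do not claim that the logarithm in Theorem \ref{t:fleet} is necessary. Networks with several centers are a natural next case for the comparison method.

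\appendix
\section{Appendix}
\subsection{Prerequisites from queueing theory}\label{a:pre}
\textbf{Product form} (\cite{GN,Bar}; for this network \cite[Theorem 4.7 and Corollary 4.9]{LD}).
Let all stations be exponential and the travel times arbitrary. Let $n_0$ count the traveling trucks and $n_j$ the trucks at station $j$. The stationary probability of $(n_0,\dots,n_J)$ is proportional to the corresponding term of
\[
G_N(L)=\sum_{n_0+\dots+n_J=N}\frac{L^{n_0}}{n_0!}\prod_{j=1}^J\prod_{k=1}^{n_j}\frac{\rho_jm_j}{k\wedge s_j},
\]
and the throughput is $H_N=1/\tau^\circ(N;L)=G_{N-1}(L)/G_N(L)$.

\textbf{Concavity} \cite{SY}.
In a closed product-form network with nondecreasing concave service rates, the throughput is nondecreasing and concave in the population. So, with $H_0=0$, the sequence $H_N$ is nondecreasing and $H_N/N$ is nonincreasing. Since $dG_N/dL=G_{N-1}$, we obtain
\begin{equation}\label{e:der}
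\frac{\partial}{\partial L}\tau^\circ(N;L)=1-\frac{H_{N-1}}{H_N}\in\Big[0,\frac1N\Big].
\end{equation}

\textbf{Finite-source formula} \cite[Chapter 5]{Tak}.
Let $N$ customers alternate between a single FCFS server and exponential absences with rate $\nu$. Let the service time have mean $m$ and Laplace transform $\varphi$, and put $\psi=1/\varphi-1$. Then the reciprocal throughput is
\begin{equation}\label{e:tak}
m+\frac1{N\nu\,\Psi(\nu)},\qquad\Psi(\nu)=\sum_{k=0}^{N-1}\binom{N-1}k\prod_{i=1}^k\psi(i\nu).
\end{equation}

\textbf{Subadditive ergodic theorem} \cite{K68}.
Let $Y_{n,n+k}\ge0$ be an integrable function, depending only on $k$, of the terms $n+1,\dots,n+k$ of an i.i.d.\ sequence. If $Y_{0,n+k}\le Y_{0,n}+Y_{n,n+k}$ for all $n$ and $k$, then $Y_{0,n}/n$ converges to a constant, almost surely and in $L^1$.

\subsection{Proofs}\label{a:proofs}
We begin with single stations, then treat networks, and finally prove the theorems.

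\begin{pf}{ (of Lemma \ref{l:station})}
Let $(S_n,S_n')$ be independent copies of $(S,S')$, and $\xi_n=S_n'-S_n$. Among $s$ zeros and the completion times $\beta_i+S_i$, $i\le n$, take the $s$ largest, and let $u_n$ list them in increasing order. Then
\[
\beta_n=\max(\alpha_n,u_{n-1,1}),\qquad u_n=\sort(p),\qquad p=(\beta_n+S_n,u_{n-1,2},\dots,u_{n-1,s}),
\]
and the same holds with primes. Write $[t]=t^+\wedge\Delta$. Starting from $w_0=0\in\R^s$, define
\begin{align*}
&t_n=w_{n-1,1}+\xi_n,&&\ell_n=(t_n-\Delta)^+,\\
&q=([t_n],w_{n-1,2},\dots,w_{n-1,s}),&&w_n=\sort(p+q)-\sort(p).
\end{align*}
Sorting is monotone and commutes with adding a constant. Therefore $w_n\in[0,\Delta]^s$.

\emph{The pathwise bound.} We show by induction that
\begin{equation}\label{e:maj}
u_n'\le u_n+w_n+\chi_n .
\end{equation}
This is clear for $n=0$. Assume it for $n-1$. Since $w_{n-1,1}\ge0$,
\[
\beta_n'\le\beta_n+w_{n-1,1}+\max(\chi_{n-1},\alpha_n'-\alpha_n).
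\]
Since $t_n\le[t_n]+\ell_n$, this gives $p_1'\le p_1+q_1+\chi_n$. The other coordinates satisfy $p_i'\le p_i+q_i+\chi_n$ by the induction hypothesis. Sorting yields \eqref{e:maj}.

Suppose that exactly $n$ services have begun before the $k$-th unprimed departure. Then $n-s<k\le n$, and $e_k$ is the $k$-th smallest of the first $n$ completion times. So $e_k=u_{n,s-n+k}$. The time $e_k'$ is at most the $k$-th smallest of the first $n$ primed completion times, which is $u'_{n,s-n+k}$. Hence \eqref{e:maj} implies \eqref{e:follow}.

\emph{The overflow.} For $\Delta=0$ we have $\ell_n=\xi_n^+$, which proves (a). For (b) and (c) we use a convex nondecreasing function $f$ on $\R$ such that
\begin{equation}\label{e:f}
f(t)\ge f([t])+(t-\Delta)^+,\qquad\E f(w+\xi)\le f(w)+\gamma\quad(0\le w\le\Delta).
\end{equation}
In case (b) take $f(t)=\Delta^{-1}\int_0^t[u]\,du$. Its derivative lies in $[0,1]$ and is $1/\Delta$-Lipschitz, so
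\[
f(w+\xi)\le f(w)+f'(w)\xi+\min\{\xi^2/(2\Delta),|\xi|\}.
\]
In case (c) take $f(t)=e^{\theta(t^+-\Delta)}/\theta$ and use $e^{\theta t^+}\le e^{\theta t}+1$. In both cases \eqref{e:f} follows.

For convex $f$, the sum $\sum_if(z_i-p_i)$ is smallest over rearrangements of $z$ when $z$ and $p$ are ordered alike. Taking $z=p+q$ gives $\sum_if(w_{n,i})\le\sum_if(q_i)$. Thus $\Phi_n=\sum_if(w_{n,i})$ satisfies
\[
\Phi_n-\Phi_{n-1}+\ell_n\le f(w_{n-1,1}+\xi_n)-f(w_{n-1,1}).
\]
The vector $w_{n-1}$ is a function of the first $n-1$ pairs $(S_i,S_i')$ and of the \emph{unprimed} arrival times $\alpha_1,\dots,\alpha_{n-1}$. These arrivals precede the $n$-th service start, so they are determined without $S_n,S_{n+1},\dots$. Hence $\xi_n$ is independent of $(w_{n-1},K_1,K_2,\dots)$. Given the destinations, the right side therefore has expectation at most $\gamma$. Summing and using $\Phi_n\ge\Phi_0$ proves \eqref{e:rate}.
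\end{pf}

\begin{pf}{ (of Lemma \ref{l:block})}
Fix $B>0$ and put $\xi_n=S_n'/s'-S_n/s$. Let $k$ and $n$ be related as in Definition \ref{d:follow}.

\emph{The unprimed station.} For $i\le n$, services $i,\dots,n$ begin in $[\alpha_i,\beta_n]$. The first $B$ time units of each lie in $[\alpha_i,\beta_n+B]$, and there are $s$ docks. Therefore
\begin{equation}\label{e:b1}
e_k\ge\beta_n\ge\alpha_i+\frac1s\sum_{r=i}^n(S_r\wedge B)-B .
\end{equation}

\emph{The primed station.} Let $Q_0=0$ and
\[
Q_n=\max(Q_{n-1},\alpha_n'+B)+(S_n'\wedge B)/s'+(S_n'-B)^+ .
\]
We claim that $u_n'\le z$ for some sorted vector $z$ whose coordinates differ by at most $B$ and have average at most $Q_n$. Suppose that $z$ is such a vector for $n-1$. If $\alpha_n'>z_1$, replace each $z_i$ by $\max(z_i,\alpha_n')$; all coordinates are then at most $\alpha_n'+B$. In either case we now have $z_1\ge\beta_n'$. Add $S_n'\wedge B$ to $z_1$, add $(S_n'-B)^+$ to every coordinate, and sort. The result is a suitable vector for $n$.

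As $k\le n$, the claim gives $e_k'\le Q_n+B$. Unfolding the recursion for $Q_n$ and subtracting \eqref{e:b1}, we get
\begin{equation}\label{e:b2}
e_k'-e_k\le3B+\max_{i\le n}\Big(\alpha_i'-\alpha_i+\sum_{r=i}^n\big(\xi_r+(S_r'-B)^++(S_r-B)^+\big)\Big).
\end{equation}

\emph{The coupling.} Choose $\eta_0$ with $|\sigma/s-\sigma'/s'|<\eta_0<\eta$. In the central limit theorem second moments converge, so convergence holds in the quadratic Wasserstein distance. The distance between two centered normal laws is the difference of their standard deviations. So for some block length $b$ the sums of $b$ service times can be coupled with $\E(\xi_1+\dots+\xi_b)^2\le b\eta_0^2$. Draw the two blocks conditionally on their sums, and repeat independently. Each of the two sequences is then i.i.d.

Let $X_t$ be the sum of the $\xi_r$ in block $t$. It has mean zero. For $\Delta_0>0$ put $W_0=0$ and
\[
W_t=(W_{t-1}+X_t)^+\wedge\Delta_0,\qquad O_t=(W_{t-1}+X_t-\Delta_0)^+ .
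\]
The overflow computation for Lemma \ref{l:station}(b), with $s=1$, gives $\E(O_1+\dots+O_t)\le tb\eta_0^2/(2\Delta_0)$. Also $X_t\le W_t-W_{t-1}+O_t$. An index interval consists of consecutive complete blocks and at most $2b$ other indices, and $\xi_r\le B+(S_r'-B)^+$. Hence
\[
\sum_{r=i}^n\xi_r\le\Delta_0+2bB+\sum_{t:\,i\le tb\le n}O_t+\sum_{r=i}^n(S_r'-B)^+ .
\]
Let $\ell_r=2(S_r'-B)^++(S_r-B)^+$, increased by $O_t$ if $r=tb$. Then \eqref{e:b2} gives \eqref{e:follow} with $\Delta=\Delta_0+(2b+3)B$. Condition \eqref{e:rate} holds with
\[
\gamma=\eta_0^2/(2\Delta_0)+2\E(S_1'-B)^++\E(S_1-B)^+ .
\]
The last two terms are $o(1/B)$ because the variances are finite. Take $B=\varepsilon\Delta$ with a sufficiently small fixed $\varepsilon>0$. Then $\gamma\le\eta^2/(2\Delta)$ for all large $\Delta$.
\end{pf}

In the setting of Proposition \ref{p:net}, use independent couplings at the stations. Let the $M$ extra trucks leave the primed center, already loaded, at time $0$. The $k$-th primed dispatch then takes place at time $e'_{1,k-M}$, where $e'_{1,i}:=0$ for $i\le0$. Put $\nu_j(n)=\#\{k\le n:K_k=j\}$ and
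\[
r_k=\big(\Delta+T_k'-T_k-(e_{1,k}'-e'_{1,k-M})\big)^+ .
\]

\begin{lem}\label{l:path}
On every sample path on which \eqref{e:follow} holds at all stations,
\[
\alpha_{1,n}'\le\alpha_{1,n}+\Delta_2+\sum_{k\le n}(\ell_{1,k}+r_k)+\sum_{j=2}^J\sum_{k\le\nu_j(n)}\ell_{j,k}.
\]
\end{lem}
\begin{pf}{}
Go through the events of the unprimed network in order, keeping a counter $C$ that starts at $0$. Add $\ell_{j,k}$ at the $k$-th service start at $j$, and add $r_k$ at the $k$-th departure from the center. We claim that the following hold just after the event named on the left:
\begin{align*}
&\text{(1) arrival $k$ at warehouse $j$:}&&\alpha_{j,k}'\le\alpha_{j,k}+C,\\
&\text{(2) departure $k$ from warehouse $j$:}&&e_{j,k}'\le e_{j,k}+\Delta_2+C,\\
&\text{(3) arrival $k$ at the center:}&&\alpha_{1,k}'\le\alpha_{1,k}+\Delta_2+C,\\
&\text{(4) departure $k$ from the center:}&&e'_{1,k-M}+T_k'\le e_{1,k}+T_k+C.
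\end{align*}
Since $C$ never decreases, each inequality stays true once it holds. Assume the claim for all earlier events.

For (1), the $k$ trucks that have reached $j$ belong to $k$ earlier dispatches. By (4), the primed dispatches with the same indices reach $j$ by time $\alpha_{j,k}+C$. In the same way (3) follows from (2), because the return times agree and the first $N$ arrivals occur at time $0$ in both networks.

The $i$-th arrival at a station precedes its $i$-th service start. So, if $i$ services have begun at the station in question, the recursion for $\chi$ together with (1) and (3) gives $\chi_{j,i}\le C$ at a warehouse and $\chi_{1,i}\le\Delta_2+C$ at the center. Now \eqref{e:follow} gives (2). At the center it gives $e_{1,k}'\le e_{1,k}+\Delta+C$ before $r_k$ is added, and adding $r_k$ gives (4).

At the $n$-th arrival at the center, at most $n$ loadings and at most $\nu_j(n)$ unloadings at $j$ have begun. So (3) implies the lemma.
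\end{pf}

\begin{pf}{ (of Lemma \ref{l:exist})}
Give the index $n$ the mark consisting of $S_{1,n}$, $K_n$, $T_n$, and the unloading and return times numbered $\nu_j(n)$ at warehouse $j=K_n$. These marks are i.i.d. Let $Y_{n,n+k}$ be the time until all trucks are back, if they start at the center, only $k$ loadings are made, and the marks $n+1,\dots,n+k$ are used.

Consider two networks that make $n+k$ loadings with the same data. In the unprimed one, suspend loading after $n$ starts until all trucks are back. It finishes at time $Y_{0,n}+Y_{n,n+k}$. The pathwise bound in Lemma \ref{l:station} needs only $\beta_i\ge\max(\alpha_i,u_{i-1,1})$ at the unprimed station, so it allows this suspension. The induction in Lemma \ref{l:path}, with $\Delta=M=C=0$, then gives $Y_{0,n+k}\le Y_{0,n}+Y_{n,n+k}$. Hence $Y_{0,n}/n$ converges to a constant $\tau$, almost surely and in $L^1$.

The sum of all $4n$ durations is at most $NY_{0,n}$, and the sum of the loading times is at most $s_1Y_{0,n}$. This proves \eqref{e:triv}.

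The network limited to $n$ loadings agrees with the unlimited one up to the $n$-th loading start. At that moment at least $n-N$ trips are complete, so at most $4N$ activities are unfinished. Thus $Y_{0,n}-\beta_{1,n}$ lies between $0$ and $4N$ times the largest duration in the first $n$ marks. This maximum is $o(n)$ almost surely and in $L^1$, since the marks are integrable. Finally, $\beta_{1,n-N}\le\alpha_{1,n}\le\beta_{1,n}$, and the $n$-th delivery takes place between $\beta_{1,n}$ and $\beta_{1,n+N}$.
\end{pf}

\begin{pf}{ (of Proposition \ref{p:net})}
Starting with $M$ loaded trucks amounts to setting the first $M$ loading times to zero. This does not change $\tau'$: by Lemma \ref{l:path} with zero lags and $\ell_n=\xi_n^+$, changing finitely many service times moves the arrival times by a bounded amount.

Take expectations in Lemma \ref{l:path}, use \eqref{e:rate} and $\E\nu_j(n)=n\rho_j$, and divide by $n$. This gives $\tau'\le\tau+\gamma+\limsup_k\E r_k$. In case (a), $r_k=(T_k'+\Delta-T_k)^+$. In case (b), loadings at the primed center are completed with conditional intensity at most $\kappa$. So for $k>M$ the difference $e_{1,k}'-e'_{1,k-M}$ is stochastically at least $\Gamma_M/\kappa$.
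\end{pf}

\begin{pf}{ (of Proposition \ref{p:sand})}
Take the given network as the primed one. Take as the unprimed one its exponential version, with all outbound times increased by $\Delta$. Proposition \ref{p:net}(a) gives $\tau(N;x)\le\tau^\circ(N;2h(x)+\Delta)+\gamma$, and \eqref{e:der} gives \eqref{e:up}.

Next take the given network as the unprimed one, and its exponential version with $N+M$ trucks as the primed one. Proposition \ref{p:net}(b) and $H_{N+M}\le(1+M/N)H_N$ give \eqref{e:low}.

By \eqref{e:der}, $\tau^\circ(N;2h(x^*))\le\tau^\circ(N;2h(x))$. Both $\tau$ and $\tau^\circ$ are at least $1/\kappa$. So \eqref{e:up} at $x^*$ and \eqref{e:low} at $x$ yield
\[
\frac{\tau(N;x^*)}{\tau(N;x)}\le\Big(1+\frac yN+\kappa\gamma\Big)\Big(1+\frac MN\Big)\Big(1+\kappa\gamma+\E(y-\Gamma_M)^+\Big).
\]
Since $\prod_i(1+t_i)^{-1}\ge1-\sum_it_i$ for $t_i\ge0$, this implies \eqref{e:master}.
\end{pf}

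From $t^+\le e^{\theta t}/\theta$ we obtain, for all $\theta>0$,
\begin{equation}\label{e:cher}
\E(y-\Gamma_M)^+\le\theta^{-1}e^{\theta y}(1+\theta)^{-M}.
\end{equation}

\begin{pf}{ (of Theorem \ref{t:main})}
Couple $F_j$ with its exponential version by quantiles. The difference $\xi_j$ has $\E\xi_j=0$ and $\E\xi_j^2=\delta_j^2$. Lemma \ref{l:station}(a) applies in both directions with $\gamma_j=\E|\xi_j|/2\le\delta_j/2$. By the Cauchy--Schwarz inequality $2\kappa\gamma\le v$. So \eqref{e:master} with $y=M=0$ gives $R(N)\le v$.

Let $0<v<\infty$ and $y=\frac23v\sqrt N$. Split $\Delta=y/\kappa$ into $\Delta_1$ and $\Delta_2$ in proportion to $\delta_1$ and $(\sum_{j\ge2}\rho_j\delta_j^2)^{1/2}$. If one part is zero, its stations are exponential and have overflow zero. Lemma \ref{l:station}(b) gives $\gamma\le\|(\delta_j)_j\|^2/(2\Delta)$, that is, $2\kappa\gamma\le v^2/y$. Take $M=\lceil(y+\ln N)/\ln2\rceil$. By \eqref{e:cher} with $\theta=1$, the last term of \eqref{e:master} is at most $1/N$. Therefore
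\[
R(N)\le\Big(\frac23\Big(1+\frac1{\ln2}\Big)+\frac32\Big)\frac v{\sqrt N}+\frac{2+\log_2N}N,
\]
and the constant is less than $3.2$.

If $v=\infty$, take $\Delta_1=\Delta_2=\sqrt N$, $y=\kappa\Delta$, and $M$ by the same formula. The overflows in Lemma \ref{l:station}(b) tend to zero by dominated convergence. So the right side of \eqref{e:master}, which does not involve the geometry, tends to zero.
\end{pf}

The lower bounds use networks with zero unloading times. Such a network consists of the center and i.i.d.\ round-trip travel times distributed as some $V$. We may regard it as having one warehouse, outbound time $V$, and return time $0$. For a fixed center and fleet, and any coupling of $V$ and $V'$, Proposition \ref{p:net}(a) gives
\begin{equation}\label{e:cont}
|\tau-\tau'|\le\E|V-V'| .
\end{equation}
We also use the \emph{merging} step from Example \ref{ex}. Suppose that a trip is long with probability $q$ and otherwise takes no time. After a trip of length zero, the number of trucks at the center is unchanged and the dock resumes work at once. Since trucks are identical, the long trips form a network of the same kind whose service time is a geometric sum of loading times, with mean $m_1/q$. Its throughput is $q$ times the original one.

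\begin{pf}{ (of Theorem \ref{t:sharp})}
\textbf{(a)} Choose $\eta_j>|\sigma_j-m_j|/s_j$, and put $\bar v=\kappa\|(\eta_j)_j\|$ and $y=\bar v\sqrt{N/2}$. Split $\Delta=y/\kappa$ as in the previous proof, with $\eta_j$ in place of $\delta_j$. For large $N$, Lemma \ref{l:block} applies in both directions and gives $2\kappa\gamma\le\bar v^2/y$.

Take $M=\lceil y+y^{2/3}\rceil$. By \eqref{e:cher} with $\theta=y^{-1/3}$ and $\ln(1+\theta)\ge\theta-\theta^2/2$,
\[
\E(y-\Gamma_M)^+\le y^{1/3}e^{(1-y^{1/3})/2}=o(N^{-1/2}).
\]
Now \eqref{e:master} gives $\sqrt N R(N)\le2\sqrt2\,\bar v+o(1)$, uniformly in the geometry. Let $\bar v$ decrease to $v_\infty$.

\textbf{(b)} Consider $s$ docks, a service time $S$ with mean $m>0$ and standard deviation $\sigma$, and the constant round-trip travel time $L=(N-1)m/s$. Put $\Lambda_N(S,s)=\tau-m/s$. We first prove
\begin{equation}\label{e:crit}
\Lambda_N(S,s)=\frac\sigma s\sqrt{\frac2{\pi N}}+o(N^{-1/2}).
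\end{equation}

For one dock, $e_n=e_{n-1}+S_n$ for $n\le N$, and $e_n=\max(e_{n-1},e_{n-N}+L)+S_n$ for $n>N$. Two facts follow by induction. First, increasing $L$ by $\Delta$ increases $e_n$ by at most $n\Delta/N$. Second, adding $t$ to all service times and $(N-1)t$ to $L$ adds exactly $nt$ to $e_n$. In particular $\Lambda_N(S+t,1)=\Lambda_N(S,1)$ for $t\ge0$.

Let $S'$ have mean $m/s$ and standard deviation $\sigma/s$. Fix $\eta>0$ and put $\Delta=\eta\sqrt N$. For large $N$, Lemma \ref{l:block} and Proposition \ref{p:net}(a), used in both directions, give
\[
\tau_{S',1}(L-\Delta)-\frac{\eta^2}{2\Delta}\le\tau_{S,s}(L)\le\tau_{S',1}(L+\Delta)+\frac{\eta^2}{2\Delta},
\]
where the subscripts describe the center. By the first fact, $|\Lambda_N(S,s)-\Lambda_N(S',1)|\le3\eta/(2\sqrt N)$. Since $\eta$ is arbitrary, this difference is $o(N^{-1/2})$. Writing $\approx$ for equality up to $o(N^{-1/2})$, we conclude that
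\[
\Lambda_N(S,s)\approx\Lambda_N\Big(\frac Ss,1\Big)=\Lambda_N\Big(\frac{S+\sigma}s,1\Big)\approx\Lambda_N\Big(\frac{\sigma\Gamma_1+m}s,1\Big)=\frac\sigma s\Lambda_N(\Gamma_1,1).
\]
Let $Z$ be Poisson with mean $N-1$. The product form gives $\Lambda_N(\Gamma_1,1)=P(Z=N)/P(Z<N)$. By Stirling's formula and the central limit theorem, this is asymptotic to $\sqrt{2/(\pi N)}$. This proves \eqref{e:crit}.

In the instance of the theorem, the midpoint and both endpoints are Weber points. From the midpoint every round trip has travel time $L=(N-1)/\kappa$, so
\[
\kappa\,\tau_{\rm mid}=1+c\sqrt{2/(\pi N)}+o(N^{-1/2}).
\]
From an endpoint the travel time is $0$ or $2L$, each with probability $1/2$. The merged service time has mean $2m_1$ and variance $2\sigma_1^2+2m_1^2$. Since $2L=(N-1)2m_1/s_1$, formula \eqref{e:crit} applies to the merged network. Halving its reciprocal throughput gives
\[
\kappa\,\tau_{\rm end}=1+\sqrt{(1+c^2)/2}\,\sqrt{2/(\pi N)}+o(N^{-1/2}).
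\]
The worse of these two points satisfies the first inequality in (b). The second follows from
\[
\Big|c-\sqrt{\frac{1+c^2}2}\Big|=\frac{|c-1|(c+1)}{2c+\sqrt{2+2c^2}}\ge\frac{|c-1|}{2+\sqrt2}.
\]
\end{pf}

\begin{pf}{ (of Theorem \ref{t:conv})}
It suffices to find an instance with zero unloading times. By Lemma \ref{l:station}(a) and Proposition \ref{p:net}(a), a strict inequality between two locations then persists for exponential unloading times with small positive means. So fix $N\ge2$ and $F_1$, and consider Euclidean instances with deterministic travel and zero unloading times. Suppose that a unique Weber point is always optimal. We show that $F_1$ is exponential.

\emph{Step 1: every Weber point is optimal.}
Add a warehouse with share $\varepsilon$ at a Weber point $x^*$, and multiply the other shares by $1-\varepsilon$. The new objective $(1-\varepsilon)h(x)+\varepsilon|x-x^*|$ has $x^*$ as its only minimizer. So $x^*$ is optimal in the new instance. Let $\varepsilon\to0$ and use \eqref{e:cont}.

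\emph{Step 2: $\tau$ depends on $V$ only through $\E V$.}
Let $\Theta(t)$ be the value of $\tau$ when $V$ is uniform on the list $t\in(0,\infty)^{2k}$. Let $\epsilon\in\{-1,1\}^{2k}$ have sum zero, and put warehouses with equal shares at the points $(-\epsilon_it_i/2,0)$. If $t+z\epsilon>0$, the point $(z/2,0)$ has $k$ warehouses on each side. It is a Weber point by the triangle inequality, and its round-trip times are $t+z\epsilon$. Step 1 gives $\Theta(t+z\epsilon)=\Theta(t)$.

The vectors $\epsilon$ span the hyperplane of vectors with sum zero. So on each convex set $\{t>0:\sum_it_i=2kL\}$ the function $\Theta$ is locally constant, and hence constant. Its value is that of the constant travel time $L$, whatever $k$ is.

Any $V\ge0$ with mean $L>0$ is an $L^1$-limit of such uniform variables with mean $L$. To see this, average its quantile function over $2k$ equal intervals, multiply by $1-1/k$, and add $L/k$. Step 2 now follows from \eqref{e:cont}.

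\emph{Step 3: identifying $F_1$.}
Write $m=m_1$. Compare an exponential $V$ of rate $\nu$ with a travel time that is exponential of rate $q\nu$ with probability $q$, and zero otherwise. Both have mean $1/\nu$. In the second case the merged service time has transform $q\varphi/(1-(1-q)\varphi)$, so $\psi$ is replaced by $\psi/q$. By Step 2 and \eqref{e:tak}, $\Psi(\nu)$ is unchanged if each $\psi(i\nu)$ is replaced by $\psi(iq\nu)/q$. As $q\to0$, the latter tends to $im\nu$. Hence
\[
\sum_{k=1}^{N-1}\binom{N-1}k\Big(\prod_{i=1}^k\psi(i\nu)-\prod_{i=1}^k(im\nu)\Big)=0\qquad(\nu>0).
\]

Let $\zeta(\nu)=\psi(\nu)-m\nu$, which is $O(\nu)$ as $\nu\to0$. The term with $k=1$ equals $(N-1)\zeta(\nu)$. Each other term is $O(\nu)\max_{i<N}|\zeta(i\nu)|$. So $\zeta(\nu)=O(\nu^r)$ implies $\zeta(\nu)=O(\nu^{r+1})$. It follows that $\varphi(\nu)=1/(1+m\nu)+O(\nu^r)$ for every $r$.

For a loading time $S$,
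\[
\frac{(-1)^rr!}{\nu^r}\Big(e^{-\nu S}-\sum_{i<r}\frac{(-\nu S)^i}{i!}\Big)\uparrow S^r\qquad(\nu\downarrow0).
\]
Induction on $r$ and monotone convergence give $\E S^r=r!\,m^r$ for all $r$. These moments determine the exponential distribution.
\end{pf}

\begin{pf}{ (of Theorem \ref{t:fleet})}
The lower bound follows from \eqref{e:triv} and $h(x)\ge h(x^*)$.

For the upper bound, fix $\lambda_1>D$ and $\tilde m_j>m_j$ such that $q_j:=\lambda_1\rho_j\tilde m_j/s_j<1$ for all $j$. Consider the exponential network with means $\tilde m_j$, mean travel time $\tilde L$, and throughput $H_N$. The product form gives
\[
P_N(n_j=k)=\frac{\rho_j\tilde m_jH_N}{k\wedge s_j}\,P_{N-1}(n_j=k-1).
\]
Suppose that $H_N\le\lambda_1$. Since $H_N$ is nondecreasing in $N$, iteration gives $P_N(n_j=k)\le q_j^{(k-s_j)^+}$. So the mean number of trucks at the stations is at most $C_1=\sum_j\sum_kk\,q_j^{(k-s_j)^+}<\infty$. The mean number of traveling trucks is $H_N\tilde L$, so $N\le H_N\tilde L+C_1$. Consequently, for every $\lambda\le\lambda_1$,
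\begin{equation}\label{e:fl}
N>\lambda\tilde L+C_1\quad\text{implies}\quad H_N\ge\lambda .
\end{equation}

Let $\xi_j$ be a service time with distribution $F_j$ minus an independent exponential variable with mean $\tilde m_j$. It has negative mean and a finite exponential moment. So there is a $\theta>0$ with $\E e^{\theta\xi_j}\le1$ for all $j$. Put
\[
\gamma_0=\frac{1/D-1/\lambda_1}{1+N_0},\qquad\frac1\lambda=\frac1D-\gamma_0,\qquad\Delta_1=\Delta_2=\frac1\theta\Big(\ln\frac2{\theta\gamma_0}\Big)^+ .
\]
Then $D<\lambda\le\lambda_1$. Since $\sum_{j=1}^J\rho_j=2$, Lemma \ref{l:station}(c) gives total overflow at most $\gamma_0$.

Apply Proposition \ref{p:net}(a) with the given network as the primed one and the exponential network, with outbound times increased by $\Delta$, as the unprimed one. This gives $\tau(N;x^*)\le1/H_N+\gamma_0$ with $\tilde L=2h(x^*)+\Delta$. By \eqref{e:fl},
\[
N(x^*)\le\lambda\big(2h(x^*)+\Delta\big)+C_1+1 .
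\]
Finally, $2Dh(x^*)\le N_0$, $\lambda-D=\lambda D\gamma_0=O(1/(1+N_0))$, and $\Delta=O(\ln(2+N_0))$. None of the implied constants depends on the geometry.
\end{pf}

\begin{thebibliography}{99}
\bibitem{Abr} V.~M. Abramov. Continuity of large closed queueing networks with bottlenecks. arXiv:0903.3259, 2009.
\bibitem{AW} I.~Adan and J.~van der Wal. Monotonicity of the throughput of a closed queueing network in the number of jobs. \emph{Oper. Res.} 37:953--957, 1989.
\bibitem{ABH} A.~Ahmadi-Javid, O.~Berman, and P.~Hoseinpour. Location and capacity planning of facilities with general service-time distributions using conic optimization. arXiv:1809.00080, 2018.
\bibitem{BF} F.~Baccelli and S.~Foss. Ergodicity of Jackson-type queueing networks. \emph{Queueing Systems} 17:5--72, 1994.
\bibitem{Bar} A.~D. Barbour. Networks of queues and the method of stages. \emph{Adv. Appl. Probab.} 8:584--591, 1976.
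\bibitem{BK} O.~Berman and D.~Krass. Stochastic location models with congestion. In \emph{Location Science}, 2nd ed. Springer, 2019.
\bibitem{DKRS} H.~Daduna, R.~Krenzler, R.~Ritter, and D.~Stoyan. Heuristic approximations for closed networks: a case study in open-pit mining. arXiv:1604.04480, 2016.
\bibitem{GN} W.~J. Gordon and G.~F. Newell. Closed queuing systems with exponential servers. \emph{Oper. Res.} 15:254--265, 1967.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. On the theory of queues with many servers. \emph{Trans. Amer. Math. Soc.} 78:1--18, 1955.
\bibitem{K68} J.~F.~C. Kingman. The ergodic theory of subadditive stochastic processes. \emph{J. Roy. Statist. Soc. B} 30:499--510, 1968.
\bibitem{K70} J.~F.~C. Kingman. Inequalities in the theory of queues. \emph{J. Roy. Statist. Soc. B} 32:102--110, 1970.
\bibitem{LD} V.~Lange and H.~Daduna. The Weber problem in logistic and services networks under congestion. arXiv:2208.03314, 2022.
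\bibitem{LM} R.~M. {\L}ochowski and P.~Mi{\l}o\'s. On truncated variation, upward truncated variation and downward truncated variation for diffusions. arXiv:1109.0043, 2011.
\bibitem{RS} R.~Righter and J.~G. Shanthikumar. Extremal properties of the FIFO discipline in queueing networks. \emph{J. Appl. Probab.} 29:967--978, 1992.
\bibitem{SY} J.~G. Shanthikumar and D.~D. Yao. Second-order properties of the throughput of a closed queueing network. \emph{Math. Oper. Res.} 13:524--534, 1988.
\bibitem{Suri} R.~Suri. Robustness of queuing network formulas. \emph{J. ACM} 30:564--594, 1983.
\bibitem{Tak} L.~Tak\'acs. \emph{Introduction to the Theory of Queues}. Oxford University Press, 1962.
\end{thebibliography}

\end{document}
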